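# The Realisable Qualitative Patterns of Causal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A developer who uses causal independence in a Bayesian network would like to choose the interaction function from the signs that the domain prescribes. Lucas collected the signs of an influence, an additive synergy and the two product synergies into a *QC pattern*. He reported 18 patterns for 26 Boolean functions, and left open which of the 256 conceivable patterns can be realised. We settle this question for binary variables and an unrestricted number of causes. If signs are taken over all parameter values, Boolean functions realise exactly 78 patterns; four causes suffice for all of them, and three do not. Exactly 84 patterns occur throughout an open set of parameter values, and exactly 88 occur at some parameter value. These 88 are also precisely the patterns of unrestricted probability tables. We further show that signs prescribed for many causes at once are realised by one model if and only if the signs of each pair are realisable, provided that auxiliary causes may be added and parameters may be set exactly.

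**Keywords & Phrases:** Bayesian networks, causal independence, qualitative probabilistic networks, Boolean functions.

## 1 Introduction

The conditional probability table of a variable in a Bayesian network grows exponentially with the number of its parents [7]. Causal independence [4] replaces the table by a Boolean interaction function and one parameter per cause. Qualitative probabilistic networks (QPNs) [5, 9] describe a table by signs, which state whether a cause promotes an effect, whether two causes reinforce each other, and whether one explains the other away.

Lucas [6] joined the two formalisms. He associated four signs with an interaction function, called this its QC pattern, and proposed that developers select functions by their patterns. His catalogue covers 26 functions, each obtained by iterating one binary operator, and reports 18 patterns out of $4^4=256$. He asked whether Boolean functions yield further patterns, and whether they yield all of them. Van Gerven, Lucas and van der Weide [3] later related the signs to properties of an arbitrary given Boolean function. To our knowledge, the set of realisable patterns has not been determined. A developer who fails to find a suitable function therefore cannot tell whether one exists.

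The present paper determines this set for binary variables. We record the influences of both causes in a pair, which gives *extended patterns* of five signs. The answer depends on how freely the parameters may be chosen (Theorem 1):

| Realised by | QC patterns (of 256) | Extended patterns (of 1024) |
|---|---|---|
| a Boolean function, with signs taken over all parameters | 78 | 141 |
| a model, throughout an open set of parameters | 84 | 179 |
| a model, at some parameters | 88 | 208 |
| an arbitrary table | 88 | 208 |

The first line answers Lucas's question. The last two show that, for one pair of causes, causal independence excludes no qualitative behaviour. Theorem 2 extends this to all the signs of $m$ causes simultaneously, using $O(m^2)$ auxiliary causes and exactly chosen parameters. We also show that formulas which use each variable at most once, a class that contains Lucas's functions, reach only 27 of the 78 patterns.

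Section 2 fixes the definitions. Section 3 derives the constraints that the signs impose on each other. Section 4 gives the classification and realises every pattern that the constraints permit. Section 5 relates the results to earlier work.

## 2 Preliminaries

### 2.1 Bayesian networks

We study one effect $E$ with parents $C_1,\dots,C_n$, where $n\ge2$. All variables are binary, and we identify true ($\top$) with 1 and false ($\bot$) with 0. We write $e$ for $E=1$ and $\bar e$ for $E=0$. A *table* is an arbitrary assignment of probabilities $\Pr(e\mid C_1,\dots,C_n)$.

### 2.2 Causal independence

As in [6], a *causal-independence model*, or *model*, has intermediate variables $I_1,\dots,I_n$ that are independent given the causes. They satisfy
$$\Pr(I_k=1\mid C_1,\dots,C_n)=p_kC_k,\qquad 0<p_k<1,$$
and $E=f(I_1,\dots,I_n)$ for a Boolean function $f$. The *polynomial of $f$* is
$$F(t)=\sum_{z\in\{0,1\}^n}f(z)\prod_{k=1}^n t_k^{z_k}(1-t_k)^{1-z_k},\tag{1}$$
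so that $\Pr(e\mid C_1,\dots,C_n)=F(p_1C_1,\dots,p_nC_n)$. The polynomial of a table is defined by (1) with $\Pr(e\mid z)$ in place of $f(z)$. Both polynomials are multilinear, that is, of degree at most one in each variable, and both map the cube $[0,1]^n$ into $[0,1]$.

A *box* is a product $Z=Z_1\times\dots\times Z_n$ in which each factor is $[0,1]$ or a set $\{0,q\}$ with $0<q\le1$. We put $Z_p=\prod_k\{0,p_k\}$.

**Lemma 1** *Let $H$ be a multilinear polynomial.*

1. *If $H$ vanishes on a box, then $H\equiv0$.*
2. *Each value of $H$ on the cube is a convex combination of its values at the vertices. If $H\ge0$ on the cube and $H\not\equiv0$, then $H>0$ on the open cube.*
3. *If $H$ takes both signs on the cube, there is a family of segments in the open cube, all parallel to one axis, whose union has an interior point, and such that $H$ has opposite strict signs at the two ends of each segment.*

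**Proof:** Part 1 follows by interpolating one variable at a time. Part 2 follows from (1) applied to $H$, since all the weights are positive in the open cube.

For part 3, choose interior points $u,v$ with $H(u)>0>H(v)$. After a small perturbation, $H$ is non-zero at every point that takes each of its coordinates from $u$ or from $v$. Changing $u$ into $v$ one coordinate at a time then produces one segment as required. Its small translates form the family. □

### 2.3 Qualitative probabilistic networks

The *sign* of a non-empty set of real numbers is $0$ if the set is $\{0\}$, and $?$ if it has both positive and negative members. Otherwise it is $+$ or $-$ according to its non-zero members; these two signs are called *definite*. Thus we always use the most specific sign, and $?$ never means "unknown". The QPN operators $\oplus$ and $\otimes$ give the sign of the union of two sets and the sign of the set of their pairwise products, respectively. Negation fixes $0$ and $?$.

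A *context* is an assignment to $C_3,\dots,C_n$. In a given context, let $\alpha,\beta,\gamma,\delta$ be the probabilities of $e$ for $(C_1,C_2)=(0,0),(1,0),(0,1),(1,1)$. Letting the context vary, we obtain five signs:

- the influence $s_1$ of $C_1$, from the numbers $\beta-\alpha$ and $\delta-\gamma$;
- the influence $s_2$ of $C_2$, from $\gamma-\alpha$ and $\delta-\beta$;
- the additive synergy $y$, from $\alpha+\delta-\beta-\gamma$;
- the product synergy $x$ given $e$, from $\alpha\delta-\beta\gamma$;
- the product synergy $\bar x$ given $\bar e$, from $(1-\alpha)(1-\delta)-(1-\beta)(1-\gamma)$.

The *extended pattern* is $(s_1,s_2;y,x,\bar x)$, the *QC pattern* is $(s_1;y,x,\bar x)$, and their *triple* is $(y,x,\bar x)$. Other pairs of causes are treated in the same way.

This defines the pattern of a table, and hence of a model. A model is *stable* if its extended pattern is unchanged by all sufficiently small changes of $p$. The pattern of a *function* $f$ is obtained by letting both the context and $p\in(0,1)^n$ vary. It records what can be guaranteed before any parameter has been assessed, which is the purpose of the catalogue in [6].

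## 3 Qualitative analysis of causal independence

### 3.1 Influences and synergies as polynomials

Throughout this section $F$ is a multilinear polynomial that maps the cube into $[0,1]$. Define
$$Y=\partial_1\partial_2F,\qquad X=FY-\partial_1F\,\partial_2F,\qquad \bar X=-(1-F)Y-\partial_1F\,\partial_2F.\tag{2}$$
Then
$$Y=X-\bar X,\tag{3}$$
an identity due to Agosta [1]. The *pattern of $F$ on $Z$* consists of the signs of $\partial_1F,\partial_2F,Y,X,\bar X$ on $Z$.

**Lemma 2** *The polynomials $Y,X,\bar X$ do not involve $t_1,t_2$. The extended pattern of a table, of a model and of a function is the pattern of its polynomial on $\{0,1\}^n$, on $Z_p$ and on $[0,1]^n$, respectively.*

**Proof:** Write $F=h_0+h_1t_1+h_2t_2+Yt_1t_2$, with coefficients in $t_3,\dots,t_n$. Then $X=h_0Y-h_1h_2$, which together with (3) proves the first claim.

In a model, fix $t_k=p_kC_k$ for $k\ge3$. The two numbers that define $s_1$ are the values of $p_1\partial_1F$ at $t_2=0$ and $t_2=p_2$, and similarly for $s_2$. The numbers that define the three synergies are $p_1p_2Y$, $p_1p_2X$ and $p_1p_2\bar X$. The same calculation with $p=(1,\dots,1)$ covers tables. For functions, the union of the boxes $Z_p$ is dense in the cube. □

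We shall use four *symmetries*: exchanging $t_1$ and $t_2$, replacing $t_1$ by $1-t_1$, replacing $t_2$ by $1-t_2$, and replacing $F$ by $1-F$. The last three correspond to negating $I_1$, $I_2$ and $f$. On a box with $Z_1=Z_2=[0,1]$, they change $(s_1,s_2;y,x,\bar x)$ into, respectively,
$$(s_2,s_1;y,x,\bar x),\quad(-s_1,s_2;-y,-x,-\bar x),\quad(s_1,-s_2;-y,-x,-\bar x),\quad(-s_1,-s_2;-y,\bar x,x).$$

### 3.2 Analysis of additive synergies

The first constraints hold for every table, model and function. Part 1 is Proposition 16 of [6].

**Proposition 1** *Let $(s_1,s_2;y,x,\bar x)$ be the pattern of $F$ on a box.*

1. *If $s_1=0$ or $s_2=0$, the triple is $(0,0,0)$.*
2. *The triple is one of the 29 listed in Table 1 below.*
3. *Suppose that $s_1=s_2$ is definite. If $y=0$, then $x=\bar x\in\{0,-\}$. If $y=+$, then $\bar x=-$. If $y=-$, then $x=-$. If $y={?}$, then $x,\bar x\in\{-,?\}$. If instead $s_1=-s_2$ is definite, the negated triple satisfies these conditions.*

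**Proof:** For part 1, Lemma 1 gives $\partial_1F\equiv0$ or $\partial_2F\equiv0$, and (2) applies.

Part 2 uses (3).

- If $y=0$, then $x=\bar x$. This leaves 4 triples.
- If $y=+$, then $\bar X\le X$, with strict inequality somewhere. So $x\in\{0,-\}$ forces $\bar x=-$, and $x={?}$ forces $\bar x\in\{-,?\}$. Together with the four triples having $x=+$, this leaves 8. The case $y=-$ leaves their 8 negatives.
- If $y={?}$, a zero product synergy forces the other one to be $?$, and $(x,\bar x)$ cannot be $(+,-)$ or $(-,+)$. This leaves 9 triples.

For part 3, fix $t_3,\dots,t_n$ in the box, and consider the rectangle spanned by $Z_1\times Z_2$. The derivatives $\partial_1F$ and $\partial_2F$ are affine there, so $\partial_1F\,\partial_2F\ge0$ on the whole rectangle. If $Y=0$, then (2) gives $X=\bar X\le0$. If $Y\ne0$, then $F$ is not constant on the rectangle, so $0<F<1$ at its centre. Evaluating (2) at the centre shows that $Y>0$ implies $\bar X<0$, and $Y<0$ implies $X<0$. The four conditions follow. For opposite influences, the same argument starts from $\partial_1F\,\partial_2F\le0$. □

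### 3.3 Analysis of product synergies

A product synergy that vanishes for more than exceptional parameters forces $F$ to factorise. The factorisation criterion is known from algebraic complexity [8]; we include its short proof.

**Proposition 2** *Consider the pattern of $F$ on the cube, or the pattern of a stable model, and suppose that $s_1,s_2\neq0$. If $x=0$, then $y=s_1\otimes s_2$. If $\bar x=0$, then $y=-(s_1\otimes s_2)$.*

**Proof:** Let $x=0$. In both cases $X$ vanishes on an open set, so $F\,\partial_1\partial_2F\equiv\partial_1F\,\partial_2F$.

Since $F$ is multilinear, its irreducible factors involve disjoint sets of variables. Write $F=GH$, where $G$ is the irreducible factor that involves $t_1$. If $G$ also involved $t_2$, we would have $G\,\partial_1\partial_2G=\partial_1G\,\partial_2G$. Then $G$ would divide $\partial_1G$ or $\partial_2G$, both of which are non-zero and of smaller degree. Hence $t_2$ occurs in $H$.

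As $F\ge0$ and the variables of $G$ and $H$ are disjoint, we may take $G,H\ge0$ on the cube. By Lemma 1, both have sign $+$ on the box in question. Their variables range independently over that box, and
$$\partial_1F=H\,\partial_1G,\qquad\partial_2F=G\,\partial_2H,\qquad Y=\partial_1G\,\partial_2H.$$
So $\partial_1G$ has sign $s_1$, $\partial_2H$ has sign $s_2$, and $y=s_1\otimes s_2$. For $\bar x=0$, apply this to $1-F$. □

The remaining constraints arise because an influence of sign $?$ on the cube must pass through zero.

**Proposition 3** *Let $(s_1,s_2;y,x,\bar x)$ be the pattern of $F$ on the cube.*

1. *If $y=0$, one influence is definite and the other is $?$, then $x=\bar x={?}$.*
2. *If $y\ne0$ and $x=\bar x$ is definite, then both influences are definite.*

**Proof:** In part 1 we have $X=\bar X=-\partial_1F\,\partial_2F$. On the open cube, one factor has a constant strict sign by Lemma 1, and the other takes both signs.

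In part 2 neither influence is $0$, by Proposition 1. Suppose that one of them is $?$. By symmetry we may assume that $s_1={?}$ and $x=\bar x=-$. Then (2) gives
$$\partial_1F\,\partial_2F\ \ge\ \min(F,1-F)\,|Y|\ \ge\ 0.\tag{4}$$
Apply Lemma 1(3) to $\partial_1F$. Parametrise one of the resulting segments by $u$, so that $\partial_1F=au$ with $a\neq0$ and with $u=0$ inside the segment. On the segment $\partial_2F$ is affine, and its product with $au$ is non-negative. Therefore $\partial_2F=bu$ for some $b$.

Because $F$ is not constant, $\min(F,1-F)$ has a positive lower bound on the segment. So (4) yields $|Y|\le Ku^2$ for a constant $K$. But $Y$ is affine in $u$, and must therefore vanish on the segment. The segments cover an open set, so $Y\equiv0$, contrary to $y\ne0$. □

## 4 The qualitative patterns

Call an extended pattern *degenerate* if at least one influence is $0$ and the triple is $(0,0,0)$. There are seven such patterns. In every other realisable pattern both influences are non-zero, and they are of one of four kinds:

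- *same*: equal and definite (2 choices);
- *opposite*: different and definite (2 choices);
- *mixed*: exactly one is $?$ (4 choices);
- *both*: both are $?$ (1 choice).

**Table 1:** The non-degenerate patterns. For a mirror triple, the columns *same* and *opposite* are interchanged.

| Row | Triples $(y,x,\bar x)$ | Mirror triples | same | opposite | mixed | both |
|---|---|---|---|---|---|---|
| 1 | $(0,0,0)$ | | m | m | m | m |
| 2 | $(0,-,-)$ | $(0,+,+)$ | f | none | s | f |
| 3 | $(0,?,?)$ | | none | none | f | f |
| 4 | $(+,0,-)$, $(-,-,0)$ | $(-,0,+)$, $(+,+,0)$ | f | none | m | m |
| 5 | $(?,0,?)$, $(?,?,0)$ | | none | none | f | f |
| 6 | $(+,+,-)$, $(-,-,+)$ | | f | f | f | f |
| 7 | $(+,-,-)$, $(-,-,-)$ | $(-,+,+)$, $(+,+,+)$ | f | none | s | s |
| 8 | $(+,?,-)$, $(-,-,?)$ | $(-,?,+)$, $(+,+,?)$ | f | none | f | f |
| 9 | $(+,?,?)$, $(-,?,?)$ | | none | none | f | f |
| 10 | $(?,-,-)$ | $(?,+,+)$ | f | none | s | s |
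| 11 | $(?,?,-)$, $(?,-,?)$ | $(?,?,+)$, $(?,+,?)$ | f | none | f | f |
| 12 | $(?,?,?)$ | | f | f | f | f |

A pattern is *admissible* if it is degenerate or is marked f, s or m.

**Theorem 1** *Let all variables be binary, and allow any number $n\geq2$ of causes.*

1. *The extended patterns of Boolean functions are exactly the degenerate ones and those marked* f. *There are 141 of them, and they give 78 QC patterns. All occur for $n=4$, and some QC pattern does not occur for $n\le3$.*
2. *The extended patterns of stable models are exactly the degenerate ones and those marked* f *or* s. *There are 179 of them, and they give 84 QC patterns.*
3. *The extended patterns of models are exactly the admissible ones, and so are the extended patterns of arbitrary tables. There are 208 of them, and they give 88 QC patterns.*

**Proof:** Proposition 1 excludes all inadmissible patterns; its third part accounts for the cells marked "none". Proposition 2 excludes the cells marked m for functions and for stable models. Proposition 3 excludes the cells marked s for functions. The converse statements are Proposition 4, Proposition 5 and the case $m=2$ of Theorem 2 below.

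To count, multiply the number of triples in each row by the column weights $2,2,4,1$. The cells marked f contribute, row by row,
$$0+6+5+8+10+18+8+28+10+4+28+9=134.$$
The cells marked s contribute $8+20+10=38$, and those marked m contribute $9+20=29$. Adding the seven degenerate patterns gives 141, 179 and 208.

Now omit $s_2$. With $s_1=0$, only the zero triple occurs. With $s_1=+$ or $s_1=-$, all 29 triples occur already for functions. With $s_1={?}$, models realise all 29 triples, stable models realise the 25 outside row 4, and functions realise the 19 outside rows 4, 7 and 10. The totals are $59+29=88$, $59+25=84$ and $59+19=78$. □

The symmetries carry any pattern in a cell of Table 1 to every other pattern in that cell. In rows 6 and 12 they also connect the columns *same* and *opposite*. It will therefore suffice to realise the first triple of each row, with influences $(+,+)$, $(+,?)$ or $(?,?)$.

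### 4.1 Patterns of interaction functions

Put $A=I_1$ and $B=I_2$. For Boolean functions $g_1,\dots,g_4$ of $A$ and $B$, let $[g_1,g_2,g_3,g_4]$ denote the function that equals $g_1,g_2,g_3,g_4$ when $(I_3,I_4)=(0,0),(1,0),(1,1),(0,1)$, respectively. A shorter list is completed by repeating its last entry.

For fixed $t_3,t_4$, the polynomial of this function is a mixture of the polynomials of its entries. Each entry occurs among these mixtures, and so does the average of any two cyclically adjacent entries.

**Table 2:** Functions for the cells marked f.

| Row | $(+,+)$ | $(+,?)$ | $(?,?)$ |
|---|---|---|---|
| 2 | $[A,B]$ | | $[A,B,\neg B,\neg A]$ |
| 3 | | $[A,B,\neg B]$ | $[A,B,\neg A,\neg B]$ |
| 4 | $[A\wedge B]$ | | |
| 5 | | $[A\wedge B,A\wedge\neg B]$ | $(A\text{ xor }I_3)\wedge(B\text{ xor }I_4)$ |
| 6 | $[A\wedge B,\top]$ | $[A\wedge B,A\vee\neg B]$ | $[A\leftrightarrow B]$ |
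| 7 | $[A\wedge B,A,B]$ | | |
| 8 | $[A\wedge B,\top,A,B]$ | $[A\vee\neg B,A,B]$ | $[A\leftrightarrow B,A,B]$ |
| 9 | | $[A\wedge B,B,A,\neg B]$ | $[A\leftrightarrow B,B,A,\neg B]$ |
| 10 | $[A\wedge B,A\vee B]$ | | |
| 11 | $[A\wedge B,\top,A\vee B]$ | $[A\wedge B,A\vee B,A\vee\neg B]$ | $[A\leftrightarrow B,A\vee B]$ |
| 12 | $[A\wedge B,\top,A\vee B,\bot]$ | $[A\wedge B,A\wedge\neg B,A\vee B,A\vee\neg B]$ | $[A\leftrightarrow B,A\text{ xor }B]$ |

**Proposition 4** *Every pattern that is degenerate or marked* f *is the pattern of a function of four variables. No function of at most three variables has the QC pattern $(+;+,-,-)$.*

**Proof:** Up to symmetry, the degenerate patterns are those of $[\bot]$, $[A]$ and $[A,\neg A]$. We verify Table 2.

By Lemma 1(2), the signs $s_1,s_2,y$ are the $\oplus$-sums of those of the entries. Constants and literals have $Y=X=\bar X=0$. The other entries have the following values:

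| | $A\wedge B$ | $A\vee B$ | $A\wedge\neg B$ | $A\vee\neg B$ | $A\leftrightarrow B$ | $A\text{ xor }B$ |
|---|---|---|---|---|---|---|
| $(Y,X,\bar X)$ | $(1,0,-1)$ | $(-1,-1,0)$ | $(-1,0,1)$ | $(1,1,0)$ | $(2,1,-1)$ | $(-2,-1,1)$ |

We also need four averages:

| Average of | $A$ and $B$ | $A$ and $\neg B$ | $A\wedge B$ and $\top$ | $A\vee B$ and $\bot$ |
|---|---|---|---|---|
| $(4X,4\bar X)$ | $(-1,-1)$ | $(1,1)$ | $(1,-1)$ | $(-1,1)$ |

These values supply every strictly positive and strictly negative value required by the lists in Table 2.

For the required weak inequalities, use the determinant formulas of Section 2.3. They give three rules, valid for every mixture of the entries:

- if all entries are false at $(A,B)=(0,0)$, then $X\le0$;
- if all entries are false at $(A,B)=(0,1)$, then $X\ge0$;
- if all entries are true at $(A,B)=(1,1)$, then $\bar X\le0$.

Three cells need a direct calculation in addition. In row 6 with influences $(+,+)$, we have $X=w(1-w)\ge0$, where $w$ is the weight of $\top$. In row 2 with influences $(?,?)$, we have $Y=0$ and
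$$\partial_1F=(1-t_3)(1-2t_4),\qquad\partial_2F=t_3(1-2t_4),\tag{5}$$
so $X=\bar X=-t_3(1-t_3)(1-2t_4)^2$. In row 5 with influences $(?,?)$, the polynomial is a product that separates $t_1$ from $t_2$. Hence $X=0$ and $-\bar X=Y=(1-2t_3)(1-2t_4)$, and both influences change sign.

Finally, let a function have the QC pattern $(+;+,-,-)$. The exclusions already proved for row 7 force $s_2=+$. Every restriction of the function to $A,B$ is then non-decreasing and has $Y\ge0$, so it is one of $\bot,\top,A,B,A\wedge B$. A mixture of these with weights $w$ has
$$Y=w_{A\wedge B},\qquad X=w_\top w_{A\wedge B}-w_Aw_B.$$
Thus $A\wedge B$, $A$ and $B$ all occur as restrictions. A function of three variables has only two restrictions. □

### 4.2 Patterns of stable models

Say that $f$ and $p_3,\dots,p_n$ *support* a pattern $\pi$ if $F$ has pattern $\pi$ on $[0,1]^2\times\prod_{k\ge3}\{0,p_k'\}$ for all $(p'_3,\dots,p'_n)$ sufficiently near $(p_3,\dots,p_n)$.

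**Lemma 3** *A supported pattern, and each of its images under the symmetries, is the pattern of a stable model.*

**Proof:** The symmetries preserve the property of being supported. The weak inequalities in $\pi$ hold for all $p_1,p_2$. Each of the finitely many strict values required by $\pi$ can be attained with $t_1,t_2\in\{0,1\}$. By continuity, these values keep their signs when 1 is replaced by nearby numbers and the other parameters are perturbed. So it suffices to take $p_1,p_2$ close to 1. □

**Proposition 5** *Every pattern that is degenerate or marked* f *or* s *is the pattern of a stable model.*

**Proof:** First let $\pi$ be the pattern of a function of four variables. Replace each of $I_3,I_4$ by a disjunction of $r$ new variables with parameter $\varepsilon$. The weak inequalities in $\pi$ remain true for all parameters. The contexts now give $t_3$ and $t_4$, independently, the values $1-(1-\varepsilon)^l$ for $0\le l\le r$. For small $\varepsilon$ and large $r$, these approximate every point of $[0,1]$ as closely as needed. All the required strict values therefore occur, and $\pi$ is supported.

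For the cells marked s, take $p_3=9/10$ and $p_4=3/4$. Call the context with $C_3=C_4=1$ *full*.

The function $f_1=[\neg B,B,A,\neg B]$ has
$$Y=0,\qquad\partial_1F=t_3t_4,\qquad\partial_2F=2t_3-1-t_3t_4.$$
Outside the full context, $\partial_1F=0$ and $\partial_2F$ takes the values $-1$ and $4/5$. In the full context, the derivatives are $27/40$ and $1/8$. So $f_1$ supports $(+,?;0,-,-)$.

By (5), the function $f_2=[A,B,\neg B,\neg A]$ supports $(?,?;0,-,-)$. In the full context its derivatives are $-1/20$ and $-9/20$.

For both functions, therefore, $X=\bar X<0$ in the full context and neither derivative vanishes there. Introduce a variable $I_5$, and change $f_1$ or $f_2$ to $A\wedge B$ whenever $I_3=I_4=I_5=1$. Contexts with $t_3t_4t_5=0$ are unaffected. In the remaining context, a sufficiently small $p_5$ preserves the strict signs of $\partial_1F,\partial_2F,X,\bar X$ on $[0,1]^2$. But now $Y=t_3t_4t_5$, so the triple becomes $(+,-,-)$. This gives the two cells of row 7.

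For row 10, use in place of $A\wedge B$ the function that equals $A\wedge B$ if $I_6=0$ and $A\vee B$ if $I_6=1$, with $p_6=3/4$. Then $Y=t_3t_4t_5(1-2t_6)$ takes both signs, and the other four signs are preserved as before. In every case the argument is unaffected by small changes of the parameters, so Lemma 3 applies. □

### 4.3 Patterns of arbitrary models

We now prescribe signs for any number of causes. A *specification* on $C_1,\dots,C_m$, where $m\ge2$, gives an influence $s_i$ for each $i$ and a triple for each pair $i<j$. A table with $n\ge m$ causes *realises* the specification if it has exactly these signs. Nothing is prescribed for the auxiliary causes $C_{m+1},\dots,C_n$, but they are included in the contexts.

A *component* is a Boolean function of $I_1,\dots,I_m$ and some auxiliary variables, together with parameters for the auxiliary variables. Its *slices* are the polynomials in $t_1,\dots,t_m$ obtained by setting each auxiliary $t_k$ to $0$ or $p_k$. The next lemma combines two components so that no slice mixes one with the other.

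**Lemma 4** *Let $g$ and $h$ be components with disjoint auxiliary variables. There is a component with four further auxiliary variables whose slices are exactly the slices of $g$, the constant $\frac12$, and the polynomials $\frac3{10}+\frac25H$, where $H$ is a slice of $h$.*

**Proof:** Introduce $W_0$ with parameter $25/32$, and $W_1,W_2,W_3$ with parameter $4/5$ each. The new function equals

- $h$, if all four are true;
- $\neg g$, if $W_0$ and exactly two of the others are true;
- $g$, otherwise.

Fix the old auxiliary causes, and let $G$ and $H$ be the resulting slices of $g$ and $h$. If the cause of $W_0$ is absent, or at most one of the other three new causes is present, the slice is $G$. If the cause of $W_0$ and exactly two others are present, then $\neg g$ is selected with probability $\frac{25}{32}\cdot\frac{16}{25}=\frac12$, and the slice is $\frac12$.

If all four are present, then $h$ is selected with probability $\frac{25}{32}\cdot\frac{64}{125}=\frac25$. The function $\neg g$ is selected with probability $\frac{25}{32}\cdot3\cdot\frac{16}{125}=\frac3{10}$, and $g$ with the remaining probability $\frac3{10}$. The terms in $G$ cancel, leaving $\frac3{10}+\frac25H$. □

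Call $\frac3{10}+\frac25H$ the *shift* of $H$. Shifting commutes with the symmetries, including $H\mapsto1-H$.

**Lemma 5** *Let $m=2$, and let $\pi$ be an admissible pattern with definite influences whose triple lies in row 2, 4, 6 or 7. There is a component with two auxiliary variables whose shifted slices together have pattern $\pi$ on $[0,1]^2$.*

**Proof:** By symmetry, we need only the first triple of each row, with influences $(+,+)$. For row 2 take $[A,B]$, with any parameters. Its slices are $wt_1+(1-w)t_2$, and their shifts have $Y=0$ and $X=\bar X=-\frac4{25}w(1-w)$.

For the other rows take $[\bot,A,A\wedge B,B]$, with $p_3=q$ and $p_4=r$. Its slices are $0$, $qt_1$, $rt_2$ and
$$q(1-r)t_1+r(1-q)t_2+qr\,t_1t_2.$$
The first three contribute nothing to the synergies. The shift of the last has positive influences and $Y>0$. It has $\bar X<0$ by (2), and
$$X=\tfrac4{25}\,qr\left(\tfrac34-(1-q)(1-r)\right).$$
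The choices $(q,r)=(\frac1{10},\frac16)$, $(\frac12,\frac12)$ and $(\frac1{10},\frac1{10})$ make $X$ zero, positive and negative, respectively. □

**Theorem 2** *For a specification on $m\ge2$ binary causes, the following are equivalent.*

1. *Some table with $n\ge m$ causes realises it.*
2. *Some causal-independence model with at most $6m^2+3m$ causes realises it.*
3. *The extended pattern that it gives to each pair of causes is admissible.*

**Proof:** Clearly 2 implies 1, and 1 implies 3 by Proposition 1. Assume 3.

Consider a pair $i<j$ with a non-zero triple. We claim that this triple is the $\oplus$-sum of at most two triples from rows 2, 4, 6 and 7. Moreover, each summand is admissible with some definite influences $s_i',s_j'$, where $s'_k=s_k$ unless $s_k={?}$.

By symmetry it suffices to treat the first triple of each row. Rows 2, 4, 6 and 7 need only one summand. For the others, use:

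| Row | Decomposition |
|---|---|
| 8 | $(+,+,-)\oplus(+,-,-)$ |
| 10 | $(+,-,-)\oplus(-,-,-)$ |
| 11 | $(+,+,-)\oplus(-,-,-)$ |
| 12 | $(+,+,-)\oplus(-,-,+)$ |
| 3 | $(0,-,-)\oplus(0,+,+)$ |
| 5 | $(+,0,-)\oplus(-,0,+)$ |
| 9 | $(+,-,-)\oplus(+,+,+)$ |

Outside rows 3, 5 and 9, all summands are admissible with equal influences. Those of rows 6 and 12 are also admissible with opposite influences. If an influence is $?$, as it must be in rows 3, 5 and 9, we may choose equal or opposite influences separately for each summand. This proves the claim.

Now form a list of components. For each summand of each pair, include the component of Lemma 5 on the variables $I_i,I_j$. For each $i$, include the component $I_i$ if $s_i\in\{+,?\}$, and the component $\neg I_i$ if $s_i\in\{-,?\}$. Starting from $\bot$, add these components one at a time by Lemma 4, each in the role of $h$. The slices of the result are constants and the shifted slices of the listed components. Choose $p_1,\dots,p_m\in(0,1)$ arbitrarily.

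Each sign of this model is the $\oplus$-sum of the signs of its slices. The literal components supply the strict influences required by $s_i$, and no slice contradicts $s_i$. A slice contributes to the synergies of a pair $i<j$ only if it depends on both $t_i$ and $t_j$. It then comes from a component chosen for that very pair. So every triple is as specified.

There are at most $2m$ literal components, each costing four auxiliary causes, and at most $m(m-1)$ other components, each costing six. Hence $n\le m+8m+6m(m-1)=6m^2+3m$. □

The exact choice of parameters is essential here, even when each pair is separately realisable by a function. Take three positive influences. Give the pair $1,2$ the triple $(+,0,-)$, and give the other two pairs the triple $(+,+,-)$. For a function or a stable model, the proof of Proposition 2 yields a factorisation that separates $t_1$ from $t_2$. It also separates $t_3$ from one of them, which makes a second product synergy zero. This specification is therefore realised by a model, but by no function, and by no model on an open set of parameters.

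### 4.4 Decomposable functions and uninstantiated causes

We call a function *decomposable* if it is given by a formula over the 16 binary operators in which each variable occurs at most once. Operators may be mixed and bracketed freely, so all the functions catalogued in [6] are included.

**Proposition 6** *Decomposable functions realise exactly 27 QC patterns. They are the four patterns with triple $(0,0,0)$, the patterns in row 4 with $s_1$ definite, and the patterns in rows 5, 6 and 12 with $s_1\neq0$.*

**Proof:** Suppose that $s_1,s_2\ne0$, and consider the operator at which the branches containing $I_1$ and $I_2$ meet. Let $R$ be its polynomial, and let $P,Q$ be the polynomials of those branches. Let $F_0,F_1$ be the polynomials obtained by replacing that entire subformula by $\bot,\top$. Since variables are not repeated,
$$F=F_0+(F_1-F_0)R(P,Q).$$
The operator depends on both its arguments. By the values listed in Section 4.1 and their symmetric images, it has $Y_R\ne0$ and $X_R=\theta Y_R$ for some $\theta\in\{0,\frac12,1\}$. Substitution in (2) gives
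$$Y=Y_R(F_1-F_0)\,\partial_1P\,\partial_2Q\not\equiv0,\qquad X=\lambda Y,\qquad\bar X=-(1-\lambda)Y,$$
where $\lambda=(1-\theta)F_0+\theta F_1$.

By Lemma 1, either $\lambda\equiv0$, or $\lambda\equiv1$, or $0<\lambda<1$ on the open cube. The triple is accordingly $(y,0,-y)$, $(y,y,0)$ or $(y,y,-y)$, with $y\ne0$. It lies in row 4, 5, 6 or 12, and Theorem 1 excludes row 4 when $s_1={?}$.

Conversely, the degenerate examples in Proposition 4 are decomposable. All the other stated patterns are obtained by symmetry from
$$A\wedge B,\quad A\wedge(B\text{ xor }I_3),\quad(A\wedge B)\vee I_3,\quad A\leftrightarrow B,\quad\bigl(A\wedge(B\text{ xor }I_3)\bigr)\vee I_4.$$
The count is $4+2\cdot4+3\cdot5=27$. □

Druzdzel and Henrion [2] introduced *product synergy II*, which allows the remaining causes to be unobserved. These causes are merged into one variable with an arbitrary distribution. The sign is thus taken over all mixtures of the $2\times2$ tables belonging to the contexts.

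**Proposition 7** *With product synergy II in place of product synergy, the QC patterns of arbitrary binary tables are exactly the 78 patterns of Theorem 1(1).*

**Proof:** Let $T_0,\dots,T_r$ be the polynomials in $t_1,t_2$ that belong to the contexts. Their mixtures are precisely the values of
$$F=\sum_{j=0}^r u_1\cdots u_j(1-u_{j+1})T_j,\qquad u_1,\dots,u_r\in[0,1],\quad u_{r+1}=0.$$
This polynomial is multilinear, and mixing does not change the influences or the additive synergy. So Propositions 1–3 apply to $F$ on the cube, and only the 78 patterns can occur.

Conversely, regard the functions of Proposition 4 as deterministic tables. The verification given there holds for all mixtures, except in the column $(?,?)$ of rows 2 and 5. The QC patterns of row 5 already arise from its mixed cell and the symmetries. For row 2, take the two contexts $\frac12(t_1+t_2)$ and $1-\frac12(t_1+t_2)$. All their mixtures have $Y=0$ and $X=\bar X=-(\partial_1F)^2$, which gives $(?,?;0,-,-)$. □

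As an illustration, suppose that two drugs each make recovery more likely and reinforce each other additively, yet explain each other away whether or not the patient recovers. This is the pattern $(+,+;+,-,-)$. No decomposable function has it, and no function of three causes has it. The function $[A\wedge B,A,B]$ does: two further factors decide whether the infection yields only to the combination, to the first drug, or to the second. If the influence of one drug is changed to $?$, Table 1 shows that no function can guarantee the synergies, although a stable model with those synergies still exists.

## 5 Conclusions and further research

For binary variables, we have determined all QC patterns of Boolean interaction functions, of stable models and of arbitrary models. In particular, 178 of the 256 conceivable patterns belong to no Boolean function, and 51 of the remaining 78 require a function that is not decomposable. Theorem 2 shows that causal independence can reproduce the signs of any table on its original causes, if auxiliary causes and exact parameters are allowed.

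The question and the notion of a QC pattern are due to Lucas [6]. Our proofs do not rely on his tables, which need some care. For example, the additive synergy of the exclusive OR is listed there as negative, but it is $?$ for three or more arguments, since both xor and $\leftrightarrow$ occur as restrictions. Van Gerven et al. [3] characterised the qualitative behaviour of a given Boolean function; the present paper adds the list of sign combinations for which a function exists.

Agosta [1] proved identity (3) and connected a zero product synergy with a table of rank one. Relations between the two kinds of synergy under monotone influences, of the type used in Proposition 1(3), go back to Henrion and Druzdzel [5] and Wellman and Henrion [10]. Druzdzel and Henrion [2] observed that mixing contexts can change the sign of a product synergy, an effect on which many entries of Table 2 depend. The contributions here are the obstructions in Proposition 3, the proof that the constraints of Section 3 are complete in each of the three settings, and the simultaneous realisation in Theorem 2.

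Several questions remain. We have not characterised the specifications on three or more causes that are realised by functions or by stable models; the example after Theorem 2 shows that pairwise conditions do not suffice. We do not know whether quadratically many auxiliary causes are needed in Theorem 2. Variables with more than two values would require a separate analysis.
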